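# Estimation of the innovation law for seasonal fractional ARIMA with stable innovations: efficiency bound and minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals are usually treated as if they were the innovations of a time series. For seasonal fractional ARIMA processes with tail index $1<\alpha<2$ this practice fails because of the unobserved past, and we determine what $n$ observations do reveal about the innovation law. The minimax rate for the innovation distribution function is exactly $(n\log^2 n)^{-(1-1/\alpha)}$, whether or not the filter is known. For stable innovations, the exact likelihood is locally asymptotically normal. Its information is that of an i.i.d. sample with *unknown* location, although the innovations are known to be centered. Correcting the residuals by the phase of a local Empirical Characteristic Function (ECF) gives an estimator which attains this bound for every $\alpha\in(1,2)$. For comparison, we find the limit laws of the Two-Step Method. In the symmetric case, its estimator of the index and scale is root-$n$ consistent if and only if $\alpha\ge 4/3$.

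**Keywords:** Seasonal fractional ARIMA, stable distributions, ECF, Two-Step Method, local asymptotic normality, minimax rate.

## 1. Introduction

The stable ARFISMA model of Diongue *et al.* [8] adds seasonal long memory to the infinite variance fractional ARIMA model of Kokoszka and Taqqu [15]. Infinite variance makes the filter of such a model easy to estimate: in the non-seasonal case, Whittle's estimator converges faster than $n^{-1/2}$ [16]. The innovation law, which governs the size of extreme events, is much less well understood.

Ndongo *et al.* [22] consider two estimators of the index $\alpha$. The first is the ECF estimator of Knight and Yu [13]. Its asymptotic normality rests on a weak dependence condition which is assumed rather than checked, and bounded functions of long-memory stable processes obey non-Gaussian limit theorems in general [17, 19]. For fast-decaying kernels, Ljungdahl and Podolskij [20] prove root-$n$ normality of such estimators and leave optimality open. The second estimator in [22] is a Two-Step Method (TSM), which filters the data with an estimated filter and applies maximum likelihood to the result. It is studied there by simulation only.

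Existing theory suggests that the TSM should work. For stable autoregressions, Andrews *et al.* [1] show that the innovation parameters are estimated as well as from the innovations themselves. For ARMA models, the residual empirical distribution function is root-$n$ consistent [3]. For fractional models with finite variance, efficiency theory is available [11, 23], and the initial values appear in higher order bias terms [12]. We know of no efficiency bound or minimax rate for the innovation law of a fractional model with infinite variance.

The objective of this paper is to obtain both. The unobserved past adds a smooth random trend of size $n^{1/\alpha-1}\gg n^{-1/2}$ to the filtered series. This trend can be removed up to a constant, but no procedure can remove the constant at the root-$n$ scale. Consequently the likelihood loses exactly one direction, that of location (Theorem 3.2). Without a parametric assumption, the innovation law can be located only as accurately as the average of $n\log^2n$ innovations would locate it (Theorem 4.1).

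The rest of the paper is arranged as follows. Section 2 presents the model. Section 3 gives the ECF correction and the efficiency theorem. Section 4 establishes the minimax rate, and Section 5 examines the TSM. Section 6 concludes, and the proofs are in the appendices.

## 2. Model

### 2.1. Stable distributions

For $\vartheta=(\alpha,\beta,\sigma)\in(1,2)\times(-1,1)\times(0,\infty)$, let $f(\cdot\,;\vartheta)$ be the zero-mean density with characteristic function
$$\exp\{-\sigma^\alpha|r|^\alpha(1-i\beta\,\mathrm{sign}(r)\tan(\pi\alpha/2))\}.$$
We use the following standard consequences of the tail expansion of stable densities (see [9, 21] and [1, Section 2]). Locally uniformly in $\vartheta$, we have $f(x;\vartheta)\asymp(1+|x|)^{-1-\alpha}$ and
$$|\partial_x^k\partial_\vartheta^l\log f(x;\vartheta)|\le C(1+|x|)^{-k}\log^{|l|}(2+|x|),\qquad k+|l|\ge1. \tag{1}$$
The four-parameter family $f(x-\mu;\vartheta)$ is differentiable in quadratic mean, with nonsingular information.

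Write $\dot\ell=\partial_\vartheta\log f$ and $\psi=-\partial_x\log f$. Taking expectations under $f$, put
$$I=\mathbb E\,\dot\ell\dot\ell^\top,\qquad J=\mathbb E\,\psi^2=\mathbb E\,\psi',\qquad \gamma_1=\mathbb E\,\dot\ell\psi=\mathbb E\,\partial_x\dot\ell,$$
$$\ell^*=\dot\ell-\gamma_1\psi/J,\qquad I^*=I-\gamma_1\gamma_1^\top/J .$$
For an i.i.d. sample, $I$ is the information on $\vartheta$ when the location is known, and $I^*$ is the information when it is not.

We also need a nonparametric class. Let $\mathcal F(\alpha,C_0)$ consist of the zero-mean densities such that
$$C_0^{-1}\le(1+|x|)^{1+\alpha}f(x)\le C_0,\qquad |f'(x)|\le C_0\qquad(x\in\mathbb R).$$
Each $f(\cdot\,;\vartheta)$ belongs to such a class.

### 2.2. Stable ARFISMA model

Let $s$ be the seasonal period. We observe $X_1,\dots,X_n$ from the stationary process
$$X_t=\sum_{i\ge0}c_iZ_{t-i},\qquad c(z;\zeta)=\sum_{i\ge0}c_iz^i=\frac{\theta(z)\Theta(z^s)}{\phi(z)\Phi(z^s)}(1-z)^{-d}(1-z^s)^{-D}.$$
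The four polynomials equal $1$ at the origin and have no zeros in $|z|\le1$. The vector $\zeta$ collects $d$, $D$ and their coefficients, and its true value is $\zeta_0$. For $j=0,\dots,s-1$, put
$$\omega_j=e^{2\pi ij/s},\qquad d_0=d+D,\qquad d_j=D\ \ (j\ge1),\qquad \kappa_j=\frac{\sin\pi d_j}{\pi},\qquad d_*=\max_j|d_j|.$$
The following assumptions hold throughout.

**Assumption 2.1.** The $Z_t$ are i.i.d. with density $f\in\mathcal F(\alpha,C_0)$, $1<\alpha<2$, and distribution function $F$.

**Assumption 2.2.** At $\zeta_0$, we have $d_*<1-1/\alpha$ and $d+D\neq0$.

**Assumption 2.3.** The point $\zeta_0$ is interior to a compact parameter set $\Xi$ on which $d_*<1/2$. The map $\zeta\mapsto c(\cdot\,;\zeta)$ is one-to-one on $\Xi$, and the partial derivatives of $\log c(\cdot\,;\zeta)$ at $\zeta_0$ are linearly independent.

The first condition of Assumption 2.2 is the stationarity and invertibility condition of [8, 22]. The second says that there is a fractional singularity at frequency zero. Assumption 2.3 is the usual identification condition.

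### 2.3. The filtered series

We first fix an estimator of $\zeta$, in the spirit of Davis and Resnick [6]. Let $X_t^\circ=X_t-2X_{t-s}+X_{t-2s}=\sum_i p_iZ_{t-i}$ and $h_n=\lfloor\log n\rfloor$. Put
$$\varrho(h;\zeta)=\frac{\sum_ip_ip_{i+h}}{\sum_ip_i^2},\qquad \hat\varrho(h)=\frac{\sum_tX_t^\circ X_{t+h}^\circ}{\sum_t(X_t^\circ)^2},$$
where $2s<t\le n-h_n$. Let $\hat\zeta$ minimize $\max_{1\le h\le h_n}|\hat\varrho(h)-\varrho(h;\zeta)|$ over the points of $\Xi$ whose coordinates are multiples of $1/n$.

With $1/c(z;\zeta)=\sum_i\tilde c_i(\zeta)z^i$, the filtered series is
$$Y_t(\zeta)=\sum_{i=0}^{t-1}\tilde c_i(\zeta)X_{t-i},\qquad Y_t=Y_t(\zeta_0),\qquad \hat Y_t=Y_t(\hat\zeta).$$
Truncated filters of this kind were studied for prediction by Kokoszka [14]. The error they cause is described by
$$U_j(x)=\sum_{k\ge1}\omega_j^{-k}\frac{(k/x)^{d_j}}{x+k}Z_{1-k},\qquad e_t=\sum_{j=0}^{s-1}\kappa_j\omega_j^{1-t}U_j(t). \tag{2}$$
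The sequence $(e_t)$ is real and independent of $(Z_t)_{t\ge1}$.

**Proposition 2.4.** *For every $\varepsilon>0$, uniformly in $f\in\mathcal F(\alpha,C_0)$:*

*(a) $\hat\zeta-\zeta_0=O_P(n^{-1/\alpha+\varepsilon})$.*

*(b) $\hat Y_t=Z_t+e_t+\rho_t$, with $\sum_{t\le n}|\rho_t|=O_P(n^{1-1/\alpha+\varepsilon})$. In particular $\sum_{t\le n}|\rho_t|=o_P(\sqrt n)$.*

*(c) $\mathbb E\sup_{x\ge x_0}|U_j^{(l)}(x)|\le Cx_0^{1/\alpha-1-l}$ for $x_0\ge1$ and $l=0,1$.*

**Proof.** See Appendix A. ∎

## 3. ECF correction and asymptotic properties

### 3.1. ECF correction

Shifting a sample multiplies its ECF by a phase. We use this to estimate $e_t$ from earlier values in the same season.

Let $\chi(r)=\mathbb Ee^{irZ_1}$, and fix $r_0>0$ with $\mathrm{Re}\,\chi(r_0)>0$. Any small $r_0$ works on the whole class $\mathcal F(\alpha,C_0)$, and every $r_0$ works for symmetric stable laws. With $K=\lfloor n^{2/3}/s\rfloor$ and $n_0=\lceil n/\log n\rceil$, define the corrected residuals
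$$R_t=\hat Y_t-\frac1{r_0}\mathrm{Arg}\Big(\frac1K\sum_{l=1}^Ke^{ir_0\hat Y_{t-ls}}\Big),\qquad n_0<t\le n. \tag{3}$$

When the innovations are stable, let $\mathcal T$ be a compact parameter set with the true $\vartheta$ in its interior, and define
$$(\tilde\vartheta,\tilde\mu)\in\arg\max_{\mathcal T\times[-\pi/r_0,\pi/r_0]}\ \sum_{n_0<t\le n}\log f(R_t-\mu;\vartheta). \tag{4}$$
A location is fitted in (4) even though the innovations are centered.

### 3.2. Asymptotic properties

For smooth statistics, the corrected residuals behave like the innovations up to one common translation. This does not require stable innovations.

**Theorem 3.1.** *There are random variables $\mu_n$, converging in probability to $\mu_0=-\mathrm{Arg}\,\chi(r_0)/r_0$, such that for every $H$ with bounded first and second derivatives,*
$$\sum_{n_0<t\le n}H(R_t)=\sum_{n_0<t\le n}H(Z_t+\mu_n)+o_P(\sqrt n).$$

The next theorem shows that the translation cannot be avoided, and that nothing else is lost. Let $P_{n,\vartheta}$ be the exact law of $(X_1,\dots,X_n)$ under $(\vartheta,\zeta_0)$.

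**Theorem 3.2.** *Suppose that $f=f(\cdot\,;\vartheta)$, and put $\Delta_n=n^{-1/2}\sum_{t=1}^n\ell^*(Z_t)$.*

*(a) For every $h\in\mathbb R^3$,*
$$\log\frac{dP_{n,\vartheta+h/\sqrt n}}{dP_{n,\vartheta}}=h^\top\Delta_n-\tfrac12h^\top I^*h+o_P(1).$$

*(b) The estimator (4) satisfies*
$$\sqrt n(\tilde\vartheta-\vartheta)=(I^*)^{-1}\Delta_n+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ \mathcal N\big(0,(I^*)^{-1}\big).$$

*Hence $\tilde\vartheta$ is regular and attains the Hájek–Le Cam bound [24, Chapter 8], even among estimators which know $\zeta_0$.*

**Proof.** Both theorems are proved in Appendix C. ∎

**Remark 3.3.**

- The theorem and its proof are unchanged if some coordinates of $\vartheta$ are known. If $\beta=0$ is known, then $\dot\ell$ is even and $\psi$ is odd, so $I^*=I$. In the model of [22], $\tilde\alpha$ therefore has the same limit law as the maximum likelihood estimator computed from the true innovations.
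- When $\beta$ is unknown, the loss of information can be arbitrarily large. Let $\dot\ell^{\,0}_\beta$ be the score in the parametrization which is continuous at $\alpha=1$ [1, 21]. Then $\dot\ell_\beta=\dot\ell^{\,0}_\beta+\sigma\tan(\pi\alpha/2)\psi$. As $\alpha\downarrow1$, $I_{\beta\beta}$ tends to infinity while $I^*_{\beta\beta}$ stays bounded.

## 4. Estimation of the innovation distribution function

We now drop the stable assumption. On a short window near time $x$, the empirical distribution function of the $\hat Y_t$ is close to $F-\kappa_0U_0(x)f$. The function $U_0$ is analytic and tends to zero at infinity, which suggests extrapolating beyond the end of the sample. Logarithmically many terms are natural in noisy analytic extrapolation (Demanet and Townsend [7]). Our weights come from the Chebyshev–Markov rational functions (see [4]).

Put $\delta=\frac12\min(1-1/\alpha,\,1/\alpha-1/2)$ and $K_1=s\lfloor n^{1-\delta}\rfloor$. Let $T=\lfloor c_\delta\log n\rfloor$, where $c_\delta>0$ is a sufficiently small constant depending only on $\delta$. For $i=1,\dots,T$, set
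$$x_i=\frac12+\frac{i}{4T},\qquad g_i=x_i\prod_{l\ne i}\frac{\sqrt{x_i}+\sqrt{x_l}}{\sqrt{x_i}-\sqrt{x_l}}.$$
Let $\hat F_i$ be the empirical distribution function of the $\hat Y_t$ with $nx_i<t\le nx_i+K_1$. With $\hat d_0=\hat d+\hat D$, define
$$\hat F=\sum_{i=1}^Tg_ix_i^{\hat d_0}\hat F_i\Big/\sum_{i=1}^Tg_ix_i^{\hat d_0}. \tag{5}$$

**Theorem 4.1.** *Let $\epsilon_n=(n\log^2n)^{-(1-1/\alpha)}$ and $\mathcal F=\mathcal F(\alpha,C_0)$.*

*(a) The estimator (5) satisfies*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F}\ P_f\Big(\sup_x|\hat F(x)-F(x)|>M\epsilon_n\Big)=0 .$$

*(b) Suppose that $C_0$ is large enough for $\mathcal F(\alpha,C_0/2)$ to contain a stable density. For each $x\in\mathbb R$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{f\in\mathcal F}\ P_f\big(|\tilde F(x)-F(x)|>c\,\epsilon_n\big)\ge\frac14 .$$
*The infimum is over all estimators, including those which know $\zeta_0$ and $\alpha$.*

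**Proof.** See Appendix D. ∎

The rate $\epsilon_n$ is slower than $n^{-1/2}$ for every $\alpha<2$. It does not depend on $d$, $D$ or $s$.

## 5. The Two-Step Method

In this section the innovations are stable. The TSM estimator $\hat\vartheta$ maximizes $\sum_{t=1}^n\log f(\hat Y_t;\vartheta)$ over $\mathcal T$. Let $F_n$ be the empirical distribution function of $\hat Y_1,\dots,\hat Y_n$.

Let $L_1,\dots,L_s$ be independent Lévy processes, with $L_a(s)$ distributed as $Z_1$. Put
$$\mathcal U_j(x)=\kappa_j\sum_{a=1}^s\omega_j^{-a}\int_0^\infty\frac{(y/x)^{d_j}}{x+y}\,dL_a(y),\qquad W_1=\int_0^1\mathcal U_0(x)\,dx,\qquad W_2=\sum_j\int_0^1|\mathcal U_j(x)|^2dx .$$
The variable $W_1$ is nondegenerate and $\alpha$-stable, and $W_2\ge W_1^2>0$ almost surely.

**Theorem 5.1.** *(a) For each $x$,*
$$n^{1-1/\alpha}\big(F_n(x)-F(x)\big)\xrightarrow{\mathcal D}-f(x)W_1,\qquad n^{1-1/\alpha}(\hat\vartheta-\vartheta)\xrightarrow{\mathcal D}W_1I^{-1}\gamma_1 .$$

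*(b) Suppose that $\beta=0$ is known and $\vartheta=(\alpha,\sigma)$. Then $\gamma_2=\mathbb E\,\partial_x^2\dot\ell$ is nonzero. With $G\sim\mathcal N(0,I^{-1})$ independent of $W_2$,*
$$\begin{aligned}
\sqrt n(\hat\vartheta-\vartheta)&\xrightarrow{\mathcal D}G&&\text{if }\alpha>4/3,\\
\sqrt n(\hat\vartheta-\vartheta)&\xrightarrow{\mathcal D}G+\tfrac12W_2I^{-1}\gamma_2&&\text{if }\alpha=4/3,\\
n^{2-2/\alpha}(\hat\vartheta-\vartheta)&\xrightarrow{\mathcal D}\tfrac12W_2I^{-1}\gamma_2&&\text{if }\alpha<4/3.
\end{aligned}$$

**Proof.** See Appendix E. ∎

**Remark 5.2.**

- The limits for $\hat\vartheta$ hold for any first step with error $o_P(n^{-1/2}/\log n)$, including $\zeta_0$ itself. A better first step therefore cannot repair the method.
- If $\sigma$ is also known, as in [22], the three limits in (b) hold with scalar $I$ and $\gamma_2$. We do not claim that this scalar $\gamma_2$ is nonzero for every $\alpha$.

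## 6. Conclusion

We have determined how well the innovation law of an infinite variance ARFISMA process can be estimated. At the root-$n$ scale, the unobserved past hides its location and nothing else. For stable innovations, the ECF correction followed by maximum likelihood with a free location is efficient throughout $1<\alpha<2$. Without the stable assumption, the optimal rate for the distribution function is $(n\log^2n)^{-(1-1/\alpha)}$.

All these results are asymptotic. In particular, the weights in (5) are large and alternate in sign, so its logarithmic gain over $F_n$ may require very long series. The case $d+D=0$, the boundary $\alpha=2$ and the sharp constant in Theorem 4.1 are not treated.

## Appendix A: proof of Proposition 2.4

Throughout the appendices, $C$ and $c$ are positive constants independent of $n$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|_q$ for the $\ell^q$ norm of a sequence. The number $q$ satisfies $1/(1-d_*)<q<\alpha$ and is as close to $\alpha$ as needed.

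For martingale differences, the von Bahr–Esseen inequality [2] gives
$$\mathbb E\Big|\sum\xi_k\Big|^q\le C\sum\mathbb E|\xi_k|^q. \tag{A.1}$$
Under Assumption 2.1 we also have
$$\Big\|\sum a_kZ_k\Big\|_q\le C|a|_\alpha. \tag{A.2}$$
To see this, let $|a|_\alpha=1$ and truncate each $a_kZ_k$ at a level $u\ge1$. The probability that some term is truncated is $O(u^{-\alpha})$. The truncated sum has mean $O(u^{1-\alpha})$ and variance $O(u^{2-\alpha})$. Hence $P(|\sum a_kZ_k|>u)\le Cu^{-\alpha}$, which gives (A.2).

**Lemma A.1.** *We have $Y_t=Z_t+\sum_{k\ge1}a_{t,k}Z_{1-k}$, where, uniformly in $t,k\ge1$,*
$$a_{t,k}=a^0_{t,k}+O\big((tk)^{d_*-1}\big),\qquad a^0_{t,k}=\sum_j\kappa_j\omega_j^{1-t-k}\frac{(k/t)^{d_j}}{t+k}.$$

**Proof.** Put $m=t+k-1$. Since the sequences $c$ and $\tilde c$ are convolution inverses, the representation holds with
$$a_{t,k}=\sum_{i<t}\tilde c_ic_{m-i}=-\sum_{i<k}c_i\tilde c_{m-i}.$$
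Exchanging $(t,c,d_j)$ with $(k,\tilde c,-d_j)$ changes the sign of both $a_{t,k}$ and $a^0_{t,k}$. We may therefore assume $t\le k$.

Let $b_i(x)$ be the coefficient of $z^i$ in $(1-z)^{-x}$, and let $A_j=\lim_{z\to\omega_j}(1-z/\omega_j)^{d_j}c(z)$. Apply singularity analysis [10, Theorem VI.5] to $c(z)$ and to $1/\{(1-z)c(\omega_jz)\}$. This gives
$$c_i=\sum_jA_j\omega_j^{-i}b_i(d_j)+O(i^{d_*-2}),\qquad \sum_{l\le i}\big\{A_j\omega_j^l\tilde c_l-b_l(-d_j)\big\}=O\big((i+1)^{d_*-1}\big).$$
Likewise $\sum_{i<t}|\tilde c_i|=O(t^{d_*})$.

Insert the first expansion in $a_{t,k}$, and sum by parts using the second. For $i\ge k$ we have $b_i(d_j)=O(k^{d_*-1})$ and $b_{i+1}(d_j)-b_i(d_j)=O(k^{d_*-2})$. Therefore
$$a_{t,k}=\sum_j\omega_j^{-m}\sum_{i<t}b_i(-d_j)b_{m-i}(d_j)+O\big((tk)^{d_*-1}+t^{d_*}k^{d_*-2}\big).$$
Since $t\le k$, the second error term is bounded by the first.

For fixed $m$, induction on $t$ shows that
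$$\sum_{i<t}b_i(-x)b_{m-i}(x)=\frac km\,b_{t-1}(1-x)\,b_k(x).$$
The induction uses $(i+1)b_{i+1}(x)=(i+x)b_i(x)$ and $t\,b_t(-x)=-x\,b_{t-1}(1-x)$. By Stirling's formula, the right side at $x=d_j$ equals $\kappa_j(k/t)^{d_j}(t+k)^{-1}(1+O(1/t))$. The lemma follows. ∎

**Proof of (c).** The $l$-th derivative of $x\mapsto(k/x)^{d_j}/(x+k)$ is at most $Cx^{-l}$ times the function itself. Since $-1/\alpha<d_j<1-1/\alpha$, its $\ell^\alpha$ norm in $k$ is $O(x^{1/\alpha-1-l})$. Now use (A.2) together with
$$\sup_{[y,2y]}|U_j^{(l)}|\le|U_j^{(l)}(y)|+\int_y^{2y}|U_j^{(l+1)}|,$$
and sum over $y=2^ix_0$. The same bound, applied to the tails of the series, justifies termwise differentiation.

**Proof of (a).** We have $p_i=O(i^{d_*-3})$, so $\sum i|p_i|<\infty$. Expand $\sum_tX_t^\circ X^\circ_{t+h}$ in the innovations.

Each sum $\sum_tZ_{t-i}Z_{t-i'}$ with $i\ne i'$ has $L^q$ norm $O(n^{1/q})$ by (A.1). Also $\mathbb E|\sum_t(Z_{t-i}^2-Z_t^2)|^{1/2}\le Ci$. Hence, uniformly in $h$,
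$$\mathbb E\Big|\sum_tX_t^\circ X_{t+h}^\circ-\Big(\sum_ip_ip_{i+h}\Big)\sum_tZ_t^2\Big|^{1/2}\le Cn^{1/(2q)}.$$
The lower bound on $f$ gives $1/\max_tZ_t^2=O_P(n^{-2/\alpha})$. Thus
$$\max_{h\le h_n}|\hat\varrho(h)-\varrho(h;\zeta_0)|=O_P(n^{1/q-2/\alpha}\log^2n).$$

If $\varrho(h;\zeta)=\varrho(h;\zeta_0)$ for all $h$, then $\log c(\cdot\,;\zeta)-\log c(\cdot\,;\zeta_0)$ has constant real part on the unit circle. This function lies in the Hardy space $H^2$ and vanishes at $0$, so it is zero, and $\zeta=\zeta_0$. By the same argument, no nonzero direction annihilates the derivatives of all the $\varrho(h;\cdot)$ at $\zeta_0$. Compactness then gives a finite $h_0$ such that
$$\max_{h\le h_0}|\varrho(h;\zeta)-\varrho(h;\zeta_0)|\ge c|\zeta-\zeta_0|\qquad(\zeta\in\Xi).$$
The functions $\varrho(h;\cdot)$ are Lipschitz near $\zeta_0$, uniformly in $h$, and there is a grid point within $O(1/n)$ of $\zeta_0$. This proves (a).

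**Proof of (b).** Lemma A.1 and (A.2) give $\|Y_t-Z_t-e_t\|_q\le Ct^{d_*-1}$. These terms contribute $O_P(n^{d_*})$ to $\sum|\rho_t|$.

Next, $\hat Y$ is the truncated convolution of $Y$ with the coefficients of $\exp\{\log c(z;\zeta_0)-\log c(z;\hat\zeta)\}$. The $i$-th coefficient of the exponent is $O(|\hat\zeta-\zeta_0|/i)$. The $\ell^1$ norm is submultiplicative on power series modulo $z^n$, so
$$\sum_{t\le n}|\hat Y_t-Y_t|\le\big(e^{C|\hat\zeta-\zeta_0|\log n}-1\big)\sum_{t\le n}|Y_t| .$$
Since $\mathbb E|Y_t|\le C$, part (a) completes the proof. ∎

## Appendix B: perturbations hidden by the past

Both lower bounds rest on the lemma below. Write $d_{TV}$ for the total variation distance between the laws of two vectors. If $Z'=(Z'_t)_{t\le n}$ is i.i.d. with location Fisher information at most $J_0$, differentiating its density along a segment gives
$$d_{TV}(Z'+v,Z')\le\sqrt{J_0}\,|v|_2 . \tag{B.1}$$

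Put $m=\lceil\log n\rceil$ and $N=4m^2n$. Call $v\in\mathbb R^n$ **$\tau$-remote** if
$$v_t=\sum_j\kappa_j\omega_j^{1-t}(t/N)^{-d_j}\sum_{l\ge0}g_{j,l}(-t/N)^l,\qquad |g_{j,l}|\le\tau N^{1/\alpha-1}. \tag{B.2}$$

**Lemma B.1.** *Let $Z'$ be as above and independent of $(Z_t)_{t\le0}$. Its law may depend on $n$. Put $Y'_t=Z'_t+\sum_ka_{t,k}Z_{1-k}$. For $0<\tau\le1$,*
$$\limsup_{n\to\infty}\ \sup_{v\ \tau\text{-remote}}d_{TV}(Y'+v,Y')\le C\sqrt\tau .$$

**Proof.** We reproduce $v$ by slightly changing about $s\log n$ large past innovations.

*Step 1: interpolation nodes.* Let $S=\{1,4,9,\dots,m^2\}\cup\{2,3,5,6,7\}$. Let $Q_\nu$, $\nu\in S$, be its Lagrange basis polynomials, and put
$$B_\nu=|Q_\nu(-1)|=\prod_{\nu'\ne\nu}\frac{1+\nu'}{|\nu-\nu'|}.$$
The zeros of $Q_\nu$ are positive, so $B_\nu$ is also the sum of the absolute values of its coefficients. For $i\le m$,
$$\prod_{l\le m,\ l\ne i}\frac{l^2}{|i^2-l^2|}=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le2 .$$
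The five extra nodes contribute a factor $O(i^{-10})$ to $B_{i^2}$, and their own $B_\nu$ are bounded. Hence $B_\nu\le C\nu^{-5}$.

The sums $\sum_\nu1/\nu$ and $\sum_{\nu'\ne\nu}1/|\nu-\nu'|$ are bounded uniformly in $m$ and $\nu$. For $0\le u-\nu\le1/2$ it follows that
$$|Q_{\nu'}(u)-1_{\{\nu'=\nu\}}|\le C(u-\nu)B_{\nu'}/B_\nu . \tag{B.3}$$
For $\nu'=\nu$, this comes from $Q_\nu(u)=\prod_{\nu''\neq\nu}(1+(u-\nu)/(\nu-\nu''))$. For $\nu'\ne\nu$, it comes from the identity
$$|Q_{\nu'}(u)|=|Q_\nu(u)|\,\frac{u-\nu}{|u-\nu'|}\,\frac{(1+\nu')B_{\nu'}}{(1+\nu)B_\nu}$$
and the bound $(1+\nu')/(1+\nu)\le2|\nu-\nu'|$.

*Step 2: a linear system.* Let $\eta\in(0,1/2]$ be a small constant. For $a=1,\dots,s$ and $\nu\in S$, define the disjoint cells
$$\mathcal C_{a,\nu}=\{k\equiv a\ (\mathrm{mod}\ s):\ \nu\le N/k\le\nu+\eta\nu^{-2}\}.$$
Choose any $k_{a,\nu}\in\mathcal C_{a,\nu}$ and put $u_{a,\nu}=N/k_{a,\nu}$. We claim that the system
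$$N^{-1}\sum_{a,\nu}\omega_j^{-a}u_{a,\nu}^{1-d_j+l}\,w_{a,\nu}=g_{j,l}\qquad(0\le j<s,\ 0\le l<|S|) \tag{B.4}$$
has a complex solution with
$$|w_{a,\nu}|\le C\tau N^{1/\alpha}\nu^{-11/2}. \tag{B.5}$$

In the Lagrange basis, (B.4) reads
$$N^{-1}\sum_{a,\nu}\omega_j^{-a}u_{a,\nu}^{1-d_j}Q_{\nu'}(u_{a,\nu})w_{a,\nu}=\lambda_{j,\nu'},\qquad|\lambda_{j,\nu'}|\le\tau N^{1/\alpha-1}B_{\nu'} .$$
Take as new unknowns $y_{j,\nu}=N^{-1}\nu^{1-d_j}\sum_a\omega_j^{-a}w_{a,\nu}$, with the norm $\|y\|=\max|y_{j,\nu}|/B_\nu$. Fourier inversion and $|d_j|<1/2$ give
$$|w_{a,\nu}|\le N\nu^{-1/2}B_\nu\|y\|.$$
The system becomes $y+\mathcal Ey=\lambda$. By (B.3), the linear map $\mathcal E$ satisfies
$$|(\mathcal Ey)_{j,\nu'}|\le C\sum_\nu\eta\nu^{-2}\,\nu^{3/2}\,\frac{B_{\nu'}}{B_\nu}\,\nu^{-1/2}B_\nu\|y\|\le C\eta B_{\nu'}\|y\| .$$
Fix $\eta$ so that $\|\mathcal E\|\le1/2$. The solution then satisfies $\|y\|\le2\tau N^{1/\alpha-1}$, which proves (B.5).

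*Step 3: the solution reproduces $v$.* With $u=N/k$,
$$\frac{(k/t)^{d_j}}{t+k}=N^{-1}(t/N)^{-d_j}\sum_{l\ge0}u^{1-d_j+l}(-t/N)^l\qquad(t<k). \tag{B.6}$$
For large $n$, every chosen index satisfies $t/k_{a,\nu}\le1/e$ for $t\le n$. By (B.4), the terms with $l<|S|$ cancel in $v_t-\sum a^0_{t,k_{a,\nu}}w_{a,\nu}$. By (B.5), the remaining terms are $O(e^{-m}\sum_j(t/N)^{-d_j})$, a vector of $\ell^2$ norm $O(\sqrt N/n)$.

By Lemma A.1, replacing $a^0$ by $a$ adds an $\ell^2$ error $O(N^{1/\alpha}n^{d_*-1})$, which tends to zero by Assumption 2.2. Since $v$ and $a$ are real, we may replace $w$ by its real part. Thus, uniformly in $v$ and in the chosen indices,
$$\Big|\Big(v_t-\sum_{a,\nu}a_{t,k_{a,\nu}}w_{a,\nu}\Big)_{t\le n}\Big|_2\to0 . \tag{B.7}$$

*Step 4: large innovations absorb $w$.* Put $M_\nu=\sqrt\tau N^{1/\alpha}\nu^{-9/2}$, which exceeds $1$ for large $n$. By its lower bound, $f$ is a mixture in which the uniform law on $[-M_\nu,M_\nu]$ has weight $cM_\nu^{-\alpha}$. For $k\in\mathcal C_{a,\nu}$, generate $Z_{1-k}$ from this mixture, and mark $k$ if the uniform component is used.

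The cell $\mathcal C_{a,\nu}$ has at least $cN\nu^{-4}$ elements. So the probability that some cell contains no mark is at most
$$s\sum_\nu\exp(-c\sqrt{\nu/\tau})\le C\sqrt\tau .$$

Otherwise, let $k_{a,\nu}$ be the first marked index of each cell. Condition on all marks and on all the other past innovations. The variables $Z_{1-k_{a,\nu}}$ are then independent and uniform. Shifting them by $w_{a,\nu}$ changes their joint law, in total variation, by at most
$$\sum_{a,\nu}\frac{|w_{a,\nu}|}{2M_\nu}\le C\sqrt\tau\sum_\nu\nu^{-1}\le C\sqrt\tau .$$
By (B.7), this shift changes $Y'$ by $v$, up to a vector whose $\ell^2$ norm tends to zero. That vector is absorbed by $Z'$, according to (B.1). ∎

## Appendix C: proofs of Theorems 3.1 and 3.2

In this appendix, $\mathrm{Av}$ denotes the average over $n_0<t\le n$.

**Proof of Theorem 3.1.** Let $\hat C_t$ be the local ECF in (3). Let $C_t$ be the same expression with $Z+e$ in place of $\hat Y$. By Proposition 2.4(c),
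$$\max_{t>n_0}|e_t|=o_P(1),\qquad\max_{t>n_0,\ l\le K}|e_{t-ls}-e_t|=O_P(n^{2/3}n_0^{1/\alpha-2})=O_P(n^{-1/3}\log n).$$
Hoeffding's inequality and a union bound then give
$$\max_t|C_t-e^{ir_0e_t}\chi(r_0)|=O_P(n^{-1/3}\log n).$$
Moreover $|\hat C_t-C_t|\le r_0K^{-1}\sum_l|\rho_{t-ls}|$. By Proposition 2.4(b), these differences have maximum $o_P(1)$ and sum $o_P(\sqrt n)$.

Put $\delta_t=e_t-\mu_0-r_0^{-1}\mathrm{Arg}\,C_t$, which is a function of $(Z_u)_{u<t}$. Since $\mathrm{Arg}$ is Lipschitz near $\chi(r_0)$,
$$R_t=Z_t+\mu_0+\delta_t+\rho'_t,\qquad\max_t|\delta_t|=O_P(n^{-1/3}\log n),\qquad\sum_t|\rho_t'|=o_P(\sqrt n). \tag{C.1}$$

The martingale
$$\sum_t\delta_t1_{\{|\delta_t|\le n^{-1/4}\}}\{H'(Z_t+\mu_0)-\mathbb EH'(Z_1+\mu_0)\}$$
has variance $O(\sqrt n)$. With $\bar\delta=\mathrm{Av}\,\delta_t$, Taylor's formula therefore yields
$$\mathrm{Av}\,H(R_t)=\mathrm{Av}\,H(Z_t+\mu_0)+\bar\delta\,\mathbb EH'(Z_1+\mu_0)+o_P(n^{-1/2}). \tag{C.2}$$
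The average of $H(Z_t+\mu_0+\bar\delta)$ has the same expansion. We take $\mu_n=\mu_0+\bar\delta$. ∎

**Proof of Theorem 3.2(b).** By (1), $\log f(x;\vartheta)$ is Lipschitz in $x$, uniformly on $\mathcal T$. By (C.1), the averaged criterion in (4) differs uniformly by $o_P(1)$ from that of the i.i.d. sample $Z_t+\mu_0$. The uniform law of large numbers and identifiability give $(\tilde\vartheta,\tilde\mu)\to(\vartheta,\mu_0)$ in probability.

Let $\mathbf s=(\dot\ell^\top,\psi)^\top$ and $\mathcal I=\mathbb E\,\mathbf s\mathbf s^\top$. At $(\vartheta,\mu_0)$, (1) and (C.1) show that the averaged gradient is $o_P(n^{-1/4})$ and the averaged Hessian is $-\mathcal I+o_P(n^{-1/4})$. The averaged third derivatives are locally $O_P(1)$. Expanding the likelihood equations and using (C.2), we get
$$\begin{pmatrix}\tilde\vartheta-\vartheta\\ \tilde\mu-\mu_0\end{pmatrix}=\mathcal I^{-1}\big\{\mathrm{Av}\,\mathbf s(Z_t)+\bar\delta\,\mathbb E\,\partial_x\mathbf s\big\}+o_P(n^{-1/2}).$$
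The vector $\mathbb E\,\partial_x\mathbf s=\mathbb E\,\mathbf s\psi$ is the last column of $\mathcal I$, so $\bar\delta$ affects only $\tilde\mu$. The first three coordinates of $\mathcal I^{-1}\mathbf s$ are $(I^*)^{-1}\ell^*$. Since $n_0=o(n)$, the claim follows. ∎

**Proof of Theorem 3.2(a).** The map $(X_t)_{t\le n}\mapsto(Y_t)_{t\le n}$ is a bijection which does not depend on $\vartheta$, so we work with $Y$. All the laws involved have positive densities. Put $\vartheta_n=\vartheta+h/\sqrt n$.

*Step 1: the law of the past can be held fixed.* The representation of Chambers *et al.* [5] has the form
$$Z(\vartheta)=G_0(\vartheta,\Upsilon)(\cos\Upsilon)^{-1/\alpha}E^{1-1/\alpha}.$$
Here $\Upsilon$ is uniform on $(-\pi/2,\pi/2)$ and $E$ is an independent exponential variable. As $|\beta|<1$, the function $G_0$ and its $\vartheta$-derivatives are bounded locally in $\vartheta$, uniformly in $\Upsilon$. We can thus couple the innovations $Z^{(n)}_t$ under $\vartheta_n$ with the $Z_t$ so that the differences are i.i.d., centered, and $O(n^{-1/2})$ in $L^q$.

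Consider the vector with coordinates $\sum_ka_{t,k}(Z^{(n)}_{1-k}-Z_{1-k})$, $t\le n$. Its part coming from $a-a^0$ has $\ell^q$ norm, and hence $\ell^2$ norm, $O_P(n^{-1/2})$ by (A.1). For the part coming from $a^0$, repeat the proof of Proposition 2.4(c) with (A.1) in place of (A.2). Its supremum on $[y,2y]$ has expectation $O(n^{-1/2}y^{1/q-1})$. Summing over dyadic intervals, its $\ell^2$ norm is $O_P(n^{1/q-1})=o_P(1)$.

By (B.1), the law of $Y$ under $\vartheta_n$ is therefore within $o(1)$, in total variation, of that of
$$Y'_t=Z^{(n)}_t+\sum_ka_{t,k}Z_{1-k}.$$

*Step 2: a constant of order $n^{-1/2}$ is invisible.* Put $\mu=-h^\top\gamma_1/J$ and fix $\varepsilon>0$. Polynomials are dense in $L^2((0,1),x^{-2d_0}dx)$, so there is a polynomial $P$ with
$$\int_0^1\big(1-x^{-d_0}P(x)\big)^2dx<\varepsilon^2 .$$
Let $v_t=\mu n^{-1/2}(t/n)^{-d_0}P(t/n)$. For large $n$, it is within $|\mu|\varepsilon$ in $\ell^2$ of the constant vector $\mu n^{-1/2}\mathbf 1$.

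Since $\kappa_0\ne0$, the vector $v$ has the form (B.2), with coefficients $O(n^{-1/2}\log^Cn)=o(N^{1/\alpha-1})$. For every $\tau>0$, it is therefore $\tau$-remote once $n$ is large. Lemma B.1 and (B.1) give
$$d_{TV}(Y'+\mu n^{-1/2}\mathbf 1,\,Y')\to0 .$$

*Step 3: the likelihood ratio.* We use a conditioning argument of the kind found in Le Cam and Yang [18]. The likelihood ratio of $Y'+\mu n^{-1/2}\mathbf 1$ with respect to $Y$ is $\mathbb E[\Lambda_n\mid Y]$, where
$$\Lambda_n=\prod_{t\le n}\frac{f(Z_t-\mu/\sqrt n;\vartheta_n)}{f(Z_t;\vartheta)}=\exp\big\{h^\top\Delta_n-\tfrac12h^\top I^*h+o_P(1)\big\}.$$
The second equality is the i.i.d. expansion [24, Theorem 7.2], because $h^\top\dot\ell+\mu\psi=h^\top\ell^*$. The sequence $\Lambda_n$ is uniformly integrable, since both $\Lambda_n$ and its limit in law have mean one.

Since $\mathbb E\,\partial_x\ell^*=0$, (C.2) shows that the function of the data
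$$\Delta'_n=n^{-1/2}\sum_{n_0<t\le n}\ell^*(R_t-\mu_0)$$
equals $\Delta_n+o_P(1)$. Put $\Lambda'_n=\exp(h^\top\Delta'_n-\frac12h^\top I^*h)$. For any $M$,
$$\mathbb E\big|\Lambda_n-\mathbb E[\Lambda_n\mid Y]\big|\le2\,\mathbb E|\Lambda_n-\min(\Lambda'_n,M)|\le2\,\mathbb E(\Lambda_n-M)_++o(1).$$
Let $M\to\infty$ and use Steps 1 and 2. We obtain $dP_{n,\vartheta_n}/dP_{n,\vartheta}-\Lambda_n\to0$ in $L^1$. As $\log\Lambda_n$ is tight, we may take logarithms. ∎

## Appendix D: proof of Theorem 4.1

**Proof of (a).** All bounds below are uniform in $f\in\mathcal F$.

*Step 1: one window.* For fixed $\zeta$, the variable $Y_t(\zeta)-Z_t$ depends only on $(Z_u)_{u<t}$. Hence
$$1_{\{Y_t(\zeta)\le x\}}-F\big(x-Y_t(\zeta)+Z_t\big)$$
are bounded martingale differences. Apply Azuma's inequality, with a union bound over the grid of values of $\hat\zeta$, the $T$ windows, and $x\in n^{-1}\mathbb Z\cap[-n,n]$. Uniformly over these,
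$$\hat F_i(x)=K_1^{-1}\sum_{nx_i<t\le nx_i+K_1}F(x-e_t-\rho_t)+O_P\big(\sqrt{\log n/K_1}\big). \tag{D.1}$$

Because $K_1$ is a multiple of $s$, Proposition 2.4(c) shows that the window average of $e_t$ is $\kappa_0U_0(nx_i)+O_P(K_1n^{1/\alpha-2})$. In the Taylor expansion of $F$, the second order term is $O_P(n^{2/\alpha-2})$. The $\rho_t$ contribute $O_P(n^{1-1/\alpha+\varepsilon}/K_1)$. By the choice of $\delta$,
$$\max_i\sup_x\big|\hat F_i(x)-F(x)+\kappa_0U_0(nx_i)f(x)\big|=O_P(n^{1/\alpha-1-\delta}). \tag{D.2}$$
To pass from the grid to all $x$, we used that $\hat F_i$ is monotone, that $F$ and $f$ are Lipschitz, and that their tails beyond $\pm n$ are $O(1/n)$.

*Step 2: the weights.* For $y>0$, put
$$A(y)=\sum_i\arctan\sqrt{x_i/y},\qquad G(y)=\sin^2A(y),\qquad S_T=\sum_i\sqrt{x_i}\asymp T .$$
We have $e^{2iA(y)}=\prod_l(\sqrt y+i\sqrt{x_l})^2/(y+x_l)$, whose real part is a rational function of $y$. Computing residues, we find
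$$G(y)=\sum_i\frac{g_i}{y+x_i},\qquad\sum_ig_i=S_T^2,\qquad0\le G(y)\le\min(1,S_T^2/y). \tag{D.3}$$
Also $|g_i|\le4^T(4T)^{T-1}/\{(i-1)!(T-i)!\}\le C^T$.

Let $B=\sum_ig_ix_i^{d_0}$. Euler's integral gives
$$B=|\kappa_0|\int_0^\infty y^{d_0}G(y)\,dy\quad(d_0<0),\qquad B=\kappa_0\int_0^\infty y^{d_0}\Big(\frac{S_T^2}y-G(y)\Big)dy\quad(d_0>0).$$
Both integrands are nonnegative. On $[4S_T^2,5S_T^2]$ we have $1/3\le A(y)\le1/2$. There, both $G(y)$ and $S_T^2/y-G(y)\ge A(y)^2-\sin^2A(y)$ are bounded below. Thus $B\ge cT^{2+2d_0}$.

*Step 3: extrapolation.* The weights $w_i=g_ix_i^{d_0}/B$ sum to one, and $\sum|w_i|\le C^T$. By (2) and (D.3),
$$\sum_iw_iU_0(nx_i)=\frac1{nB}\sum_{k\ge1}(k/n)^{d_0}G(k/n)Z_{1-k}.$$
Use (A.2) and split the sum at $k=nT^2$. Its $L^q$ norm is at most
$$C(nB)^{-1}T^{2d_0}(nT^2)^{1/\alpha}\le C(nT^2)^{1/\alpha-1}=O(\epsilon_n).$$
Replacing $d_0$ by $\hat d_0$ changes the weights by $O_P(C^Tn^{-1/2})$ in $\ell^1$. Choose $c_\delta$ so that each of these factors $C^T$ is $O(n^{\delta/2})$. Then (D.2) gives
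$$\sup_x|\hat F(x)-F(x)|=O_P(\epsilon_n)+O_P(n^{1/\alpha-1-\delta/2})=O_P(\epsilon_n).$$
∎

**Proof of (b).** We use Le Cam's two-point method, with $N$ as in Appendix B, so that $N^{1/\alpha-1}\asymp\epsilon_n$.

*Step 1: two densities.* Let $Z_t$ have a stable density $f_0\in\mathcal F(\alpha,C_0/2)$, and fix a small $\eta>0$. Independently of $Z$, take i.i.d. variables
$$V_t=b-\xi_t\Gamma_t,\qquad b=\eta N^{1/\alpha-1}.$$
Here $\xi_t$ is Bernoulli with parameter $\eta/N$, and $\Gamma_t$ is independent of $\xi_t$ and uniform on $[0,2N^{1/\alpha}]$. Then $\mathbb EV_t=0$ and $\mathbb E|V_t|^q\le C\eta N^{q/\alpha-1}$.

The density of $Z_t+V_t$ is
$$f_1(x)=(1-\eta/N)f_0(x-b)+(\eta/N)\,\mathbb Ef_0(x-b+\Gamma_1).$$
The first term is $f_0(x)(1+o(1))$, uniformly in $x$. For $|x|\le4N^{1/\alpha}$, the second is at most $\eta N^{-1-1/\alpha}\le C\eta f_0(x)$. For other $x$ it is at most $C\eta f_0(x)/N$. Also $\sup|f_1'|\le\sup|f_0'|$.

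So $f_1\in\mathcal F$ for small $\eta$ and large $n$. At the fixed point $x$,
$$F_1(x)-F_0(x)=-b\,f_0(x)(1+o(1)). \tag{D.4}$$

*Step 2: their effect on the data is remote.* Under $f_1$, the filtered series is $Y+v$, where
$$v_t=V_t+\sum_ka_{t,k}V_{1-k}$$
is independent of $Y$. With probability at least $1-3\eta$, we have $\xi_t=0$ for all $-2N<t\le n$. On this event,
$$v_t=b\Big(1+\sum_{k\le2N}a_{t,k}\Big)+\sum_{k>2N}a_{t,k}V_{1-k}. \tag{D.5}$$
By Lemma A.1 and (A.1), replacing $a$ by $a^0$ changes this vector by $O_P(N^{d_*-1+1/\alpha})=o_P(1)$ in $\ell^q$, and hence in $\ell^2$.

By (B.6), the last sum in (D.5) then has the form (B.2), with
$$g_{j,l}=N^{-1}\sum_{k>2N}\omega_j^{-k}(N/k)^{1-d_j+l}V_{1-k},\qquad\|g_{j,l}\|_q\le C2^{-l}\eta^{1/q}N^{1/\alpha-1}.$$

Now consider the first term of (D.5). On $k\ge1$, the function $k\mapsto(k/t)^{d_j}/(t+k)$ is bounded by $t^{d_*-1}$ and has at most two intervals of monotonicity. For $j\neq0$, summation by parts bounds its contribution to $\sum_{k\le2N}a^0_{t,k}$ by $Ct^{d_*-1}$. For $j=0$, the sum differs from the corresponding integral by at most the same amount. After multiplication by $b$, these errors are $o(1)$ in $\ell^2$.

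By Euler's integral, what remains is
$$b\Big(1+\kappa_0\int_0^{2N/t}\frac{y^{d_0}}{1+y}\,dy\Big)=\kappa_0(t/N)^{-d_0}\sum_{l\ge0}\frac{2^{d_0-l}\,b}{d_0-l}(-t/N)^l .$$
This also has the form (B.2), with coefficients at most $C\eta N^{1/\alpha-1}$.

*Step 3: conclusion.* By Markov's inequality, outside an event of probability $C\eta^{1/4}$, the vector $v$ is $\eta^{1/4}$-remote up to an $\ell^2$ error $o_P(1)$. Conditioning on $V$ and applying Lemma B.1 and (B.1), we get
$$\limsup_nd_{TV}(Y+v,Y)\le C\eta^{1/8}.$$
Fix $\eta$ so that the right side is below $1/2$. Any test between the two laws then has error probabilities whose sum is at least $1/2$ for large $n$. Together with (D.4), this proves (b). ∎

## Appendix E: proof of Theorem 5.1

Put $\bar e_1=n^{-1}\sum_{t\le n}e_t$ and $\bar e_2=n^{-1}\sum_{t\le n}e_t^2$.

*Step 1: limit of the trend.* By strict stability, we may take
$$Z_{1-a-sl}=n^{1/\alpha}\{L_a(s(l+1)/n)-L_a(sl/n)\},\qquad1\le a\le s,\ l\ge0 .$$
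Then $n^{1-1/\alpha}\kappa_jU_j(nx)$ is given by the formula for $\mathcal U_j(x)$, with $y$ replaced by $(a+sl)/n$ on $[sl/n,s(l+1)/n)$. The integrands converge in $L^\alpha(dy)$ by dominated convergence. Hence $n^{1-1/\alpha}\kappa_jU_j(nx)\to\mathcal U_j(x)$ in probability.

By Proposition 2.4(c), this convergence is uniform on $[\varepsilon,1]$. Summing the same bound over dyadic intervals gives
$$\mathbb E\Big(\sum_{t\le\varepsilon n}e_t^2\Big)^{1/2}\le C(\varepsilon n)^{1/\alpha-1/2},$$
so the initial segment is negligible as $\varepsilon\to0$. The sequences $\omega_j^{-t}$ are orthogonal over each period. Therefore
$$(n^{1-1/\alpha}\bar e_1,\ n^{2-2/\alpha}\bar e_2)\xrightarrow{\mathcal D}(W_1,W_2). \tag{E.1}$$

*Step 2: expansion.* Let $H$ have bounded derivatives of orders one to three. We claim that
$$\frac1n\sum_{t\le n}H(\hat Y_t)=\frac1n\sum_{t\le n}H(Z_t)+\bar e_1\mathbb EH'+\tfrac12\bar e_2\mathbb EH''+o_P(n^{-1/2}+n^{2/\alpha-2}). \tag{E.2}$$
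The $\rho_t$ contribute $o_P(n^{-1/2})$, so it suffices to expand $H(Z_t+e_t)$. Given the past, the centered terms of orders one and two have variance at most $C(1+\sup_te_t^2)\bar e_2/n=o_P(1/n)$.

For any fixed $t_0$, the cubic remainder is at most
$$Cn^{-1}\sum_{t<t_0}|e_t|^3+C\bar e_2\sup_{t\ge t_0}|e_t|.$$
Letting $t_0\to\infty$ and using Proposition 2.4(c), it is $o_P(n^{2/\alpha-2})$. This proves (E.2).

*Step 3: the estimators.* The argument for (D.1), applied to the whole sample, gives
$$F_n(x)=F(x)-f(x)\bar e_1+o_P(n^{1/\alpha-1}).$$
This proves the first limit in (a).

Since $n^{-1}\sum|\hat Y_t-Z_t|\to0$ in probability, the argument of Appendix C shows that $\hat\vartheta$ is consistent and that
$$\hat\vartheta-\vartheta=\{I^{-1}+o_P(1)\}\,\frac1n\sum_{t\le n}\dot\ell(\hat Y_t).$$
Apply (E.1) and (E.2) with $H=\dot\ell$. The sum $\sum\dot\ell(Z_t)$ is independent of $(\bar e_1,\bar e_2)$, and $\gamma_1=0$ in the symmetric model. Since $2-2/\alpha=1/2$ exactly when $\alpha=4/3$, all the stated limits follow.

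It remains to show that $\gamma_2\ne0$. We have $\dot\ell_\sigma(x)=(x\psi(x)-1)/\sigma$, and two integrations by parts give
$$\mathbb E\,\partial_x^2\dot\ell_\sigma=\frac{J+\mathbb E[Z_1\psi(Z_1)^3]}{2\sigma}.$$
A symmetric stable density is unimodal, so $x\psi(x)\ge0$ and this quantity is positive. ∎
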